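\documentclass[12pt]{article}
\usepackage[a4paper,margin=2.7cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,mathtools,amssymb,amsthm,bm,enumitem}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Gam}{Gamma}
\DeclareMathOperator{\dv}{div}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\bth}{\bm{\theta}}
\newcommand{\Iinv}{\bm{I}_1^{-1}(\bm{\theta})}
\newcommand{\lj}{\lesssim_j}
\newcommand{\ls}{\lesssim_*}

\title{Closed-form Estimation for the Multivariate Nakagami-$m$ Distribution: Exact Unbiasedness and Dimension-free Efficiency}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We construct a closed-form estimator for the $k$-variate Mathai-type Nakagami-$m$ distribution that is exactly unbiased and whose covariance matrix is at most $1+C/n$ times the Cram\'er--Rao bound. Both properties hold once the sample size $n$ exceeds an absolute constant. The constant $C$ is also absolute, so the result covers every dimension and the entire parameter space, including its boundary. This strengthens the efficiency theorem of Kim and Kim, which is a limit theorem for a fixed dimension and a fixed interior parameter. The order $1/n$ is optimal among unbiased estimators. We also show that the maximum likelihood estimator and the one-step estimator started from the method of moments lose even the efficient rate when $k/n\to\infty$.
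\end{abstract}

\noindent\textit{Keywords:} Multivariate Nakagami-$m$ distribution, Cram\'er--Rao bound, Closed-form estimator, Unbiased estimation, Incidental parameters

\section{Introduction}

The Mathai-type multivariate Nakagami-$m$ (MNK) distribution of \citet{KK} describes the envelopes obtained by combining the first $1,2,\dots,k$ branches of a fading channel. Its squared coordinates follow the multivariate gamma distribution of \citet{MM}. Each branch brings its own shape parameter, so a large antenna array can have many more parameters than observations.

Several explicit estimators are available for these models. \citet{YC} gave simple estimators for one gamma sample, and \citet{VS} developed broad families of consistent, asymptotically normal estimators for the multivariate gamma distribution. Efficient closed-form estimators were obtained by \citet{Jang} for the multivariate gamma distribution and by \citet[Theorem~3.1]{KK} for the MNK distribution. The latter theorem states that one scoring step from a $\sqrt n$-consistent estimator has the efficient normal limit, for fixed $k$ and a fixed interior parameter. For one gamma sample, \citet{Ebner} reached efficiency by inserting estimated optimal test functions into a Stein identity.

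Exact unbiasedness has been studied separately. For one gamma sample, \citet{Pap} expressed the uniformly minimum variance unbiased estimator (UMVUE) of the shape through a power series with recursively defined coefficients. \citet{Portnoy} proved that, under a smoothness condition, UMVUEs are asymptotically efficient in a fixed regular exponential family.

When $k$ grows, the incidental parameter problem of \citet{NS} appears: biases of order $1/n$ add up over the branches and can exceed the standard error. In general stratified models, the modified profile likelihood is valid for $k=o(n^3)$ \citep{Sartori}, and higher-order orthogonalization permits larger powers of $n$ \citep{BJW}. In the present model, conditioning as in \citet{Andersen} eliminates the shapes exactly, but it leads to an implicit equation for the common scale alone.

The first contribution of this paper is a closed-form estimator $\hat{\bth}$ of the whole parameter vector such that
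\[
\E\hat{\bth}=\bth,\qquad \Iinv\preceq n\Cov(\hat{\bth})\preceq\Bigl(1+\frac Cn\Bigr)\Iinv
\]
for all $n\ge n_0$, all $k$ and all $\bth$. Here $\bm I_1$ is the information in one observation, $\preceq$ is the positive semidefinite order, and $C,n_0$ are absolute constants. Every linear combination of its components also satisfies a normal approximation with uniform error $C/\sqrt n$. We know of no earlier bound of this kind for the model, even for the UMVUE. The second contribution consists of two lower bounds. They show that the order $1/n$ cannot be improved, and that the maximum likelihood estimator (MLE) and the moment-based one-step estimator do not have this uniform efficiency.

The construction uses several known ideas. Integration by parts in exponential families is treated by \citet{Hudson}. The divergence of a normalized vector field was used to measure inverse temperature by \citet{Rugh} and to bound Fisher information by \citet{ABBN}; see \citet{JB} for a related $1/n$ rate. Our ideal test function is, up to normalization, that of \citet[Example~3.13]{Ebner}, and we split the sample as in \citet{Schick}. What is added here is a choice of explicit vector fields that pool the branches, together with estimates that remain uniform as the number of branches grows and as shape increments tend to zero or infinity.

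Section~\ref{sec:model} sets out the model and an initial estimator. Section~\ref{sec:main} constructs $\hat{\bth}$ and states the main theorem. Section~\ref{sec:comp} gives the lower bounds, and Section~\ref{sec:concl} concludes. The appendices contain the auxiliary lemmas and the remaining proofs.

\section{Model formulation and initial estimator}\label{sec:model}

Throughout, $\|\cdot\|_p$ is the $L^p$ norm and a bar denotes an average over the observations. We write $A\lesssim B$ for $A\le CB$, and $A\asymp B$ if also $B\lesssim A$. Positive constants $c,C$ may depend on a moment order $p$, but never on $n$, $k$ or $\bth$. Moment bounds are asserted for $n$ above a threshold depending only on $p$. Only finitely many orders are needed for the main theorem.

\subsection{The MNK model}

Let $\bth=(m_1,\dots,m_k,\Omega_k)^\top$ belong to
\[
\Theta=\{\tfrac12\le m_1<m_2<\dots<m_k,\ \Omega_k>0\},
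\]
and put $m_0=0$, $\alpha_j=m_j-m_{j-1}$ and $\lambda=m_k/\Omega_k$. The positive vectors $\bm Y_1,\dots,\bm Y_n$ form an MNK sample if, with $Y_{0,t}=0$, the increments
\[
x_{jt}=Y_{j,t}^2-Y_{j-1,t}^2
\]
are independent gamma variables with shapes $\alpha_j$ and rate $\lambda$. We call $j$ the branch index and set $u_{jt}=\log x_{jt}$ and $R=\sum_j\bar x_j$. The letters $x$ and $u$ are related by $x=e^u$ unless stated otherwise, and derivatives of test functions are taken with respect to $u$.

\subsection{Log-likelihood and information}

The density of $(u_{jt})\in\mathbb R^{kn}$ has logarithm
\[
\ell_n=\sum_{j,t}\{\alpha_ju_{jt}-\lambda x_{jt}+\alpha_j\log\lambda-\log\Gamma(\alpha_j)\}.
\]
Let $\bm v=(v_{jt})$ be a smooth vector field that is bounded, together with its first derivatives, by a polynomial in the $|u_{jt}|$ and $x_{jt}$. Integration by parts gives
\begin{equation}\label{eq:ibp}
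\E\Bigl[\dv\bm v+\sum_j\alpha_j\sum_tv_{jt}-\lambda\sum_{j,t}v_{jt}x_{jt}\Bigr]=0.
\end{equation}

Let $\psi$ be the digamma function, and define
\[
q(a)=\frac a{1+a},\qquad \sigma^2(a)=\frac1{\psi'(a)},\qquad \iota(a)=a-\sigma^2(a).
\]
The standard bounds $a^{-1}+a^{-2}/2<\psi'(a)<a^{-1}+a^{-2}$ and $\psi'(a)>a^{-2}$ yield
\begin{equation}\label{eq:scales}
aq\le\sigma^2\le\min(2aq,a,a^2),\qquad q/2\le\iota\le q,\qquad q\sqrt{1+a}\le\sigma .
\end{equation}
Write $q_j,\sigma_j,\iota_j$ for the values at $\alpha_j$, and $q_+,\iota_+$ for the sums of $q_j,\iota_j$ over $j$. The constraint $m_1\ge1/2$ gives $\iota_+\asymp q_+\ge1/3$.

For $\lambda=1$ and one observation, put
\begin{equation}\label{eq:infl}
\begin{gathered}
\eta_j=\sigma_j^2\{u_j-\psi(\alpha_j)\}-(x_j-\alpha_j),\\
L_0=\frac1{\iota_+}\sum_j\eta_j,\qquad L_j=\sigma_j^2\{u_j-\psi(\alpha_j)+L_0\}.
\end{gathered}
\end{equation}
We have $\Var u_j=\sigma_j^{-2}$, $\Cov(u_j,x_j)=1$ and $\Var x_j=\alpha_j$. Hence $\Cov(\eta_j,u_j)=0$ and $\Var\eta_j=\iota_j$, and the cross-covariance of $(L_1,\dots,L_k,L_0)$ with the score for $(\alpha_1,\dots,\alpha_k,\lambda)$ is the identity matrix. Changing parameters, we obtain
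\begin{equation}\label{eq:eif}
\Iinv\nabla\ell_1(\bth)=\Bigl(L_1,\ L_1+L_2,\ \dots,\ \sum_{j=1}^kL_j,\ Y_k^2-\Omega_k\Bigr)^\top.
\end{equation}
Moreover, for $\bm b\in\mathbb R^k$,
\begin{equation}\label{eq:crb}
\Var\Bigl(\sum_jb_jL_j\Bigr)=|\bm b|_\sigma^2+\frac1{\iota_+}\Bigl(\sum_jb_j\sigma_j^2\Bigr)^2,\qquad |\bm b|_\sigma^2:=\sum_jb_j^2\sigma_j^2.
\end{equation}

\subsection{Initial estimator}

The kernel $V(x,y)=(x-y)(\log x-\log y)/(x+y)$ is unbiased for the reciprocal of a gamma shape \citep[Remark~2.2]{Pap}. We therefore define
\begin{equation}\label{eq:pilot}
\frac1{\tilde\alpha_j}=\frac1{\lfloor n/2\rfloor}\sum_{s=1}^{\lfloor n/2\rfloor}V(x_{j,2s-1},x_{j,2s}),\qquad \tilde\lambda=\frac1R\sum_j\tilde\alpha_j .
\end{equation}
With $\langle y\rangle=\max(y,1/y)$, the error in branch $j$ is measured by
\begin{equation}\label{eq:rho}
\rho_j=1+\sqrt n\,\bigl\{\langle\tilde\alpha_j/\alpha_j\rangle\langle\tilde\lambda/\lambda\rangle-1\bigr\}.
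\end{equation}
The following uniform version of $\sqrt n$-consistency is proved in Appendix~\ref{app:pilot}.

\begin{theorem}\label{thm:pilot}
For each $p\ge2$ there are $C_p$ and $n_p$ such that $\|\rho_j\|_p\le C_p$ for all $n\ge n_p$, $k\ge1$, $j\le k$ and $\bth\in\Theta$.
\end{theorem}

\section{Unbiased and uniformly efficient estimation}\label{sec:main}

We first define the estimator and state the main theorem. We then list the four conditions from which the theorem follows, and turn to their verification.

\subsection{Construction and main theorem}

Let $J=\lceil\log n\rceil$. For integers $|r|\le J^2$, let $z_r=e^{r/J}$, and let $p_r$ be proportional to $z_re^{-z_r}$ with $\sum_rp_r=1$. Define the elementary function
\begin{equation}\label{eq:phin}
\varphi_{a,n}(u)=\sum_{r,s}p_rp_s\log\Bigl(1+\frac{z_re^{-u}}{1-e^{-z_s/a}}\Bigr).
\end{equation}
Consider a working sample of size $n$, and positive initial values $\tilde\alpha_j,\tilde\lambda$ that do not depend on it. Set
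\[
f_j(u)=\varphi_{\tilde\alpha_j,n}(u+\log\tilde\lambda),\qquad g_j(u)=-\frac{f_j(u)}{\tilde\alpha_j\psi'(\tilde\alpha_j)}.
\]
Write $f_{jt},f'_{jt},g_{jt},g'_{jt}$ for the values at $u_{jt}$, and put $g^\circ_{jt}=g_{jt}-\bar g_j$ and $F_j=\sum_tf_{jt}$. For each branch, compute
\begin{align*}
K_j&=\sum_tg^\circ_{jt}x_{jt},& Q_j&=\sum_tg^\circ_{jt}\{g^\circ_{jt}x_{jt}+g'_{jt}(x_{jt}-\bar x_j)\},\\
M_j&=\frac1{F_j}\sum_tf_{jt}x_{jt},& B_j&=\frac1{F_j}\sum_tg^\circ_{jt}\{f_{jt}x_{jt}+f'_{jt}(x_{jt}-M_j)\},\\
N_j&=\frac{n-1}n\sum_tg'_{jt},& D_j&=-\frac1{F_j^2}\sum_tf'_{jt}(F_j-f_{jt}).
\end{align*}
Let $K,N,Q$ be the sums of $K_j,N_j,Q_j$ over $j$. Each $g_j$ is strictly increasing, so $K\ge0$ everywhere and $K>0$ almost surely. Define
\begin{equation}\label{eq:est}
\check\lambda=\frac NK-\frac Q{K^2},\qquad \check\alpha_j=M_j\check\lambda+\frac{B_j}K+D_j .
\end{equation}

Now split the full sample into parts of sizes $n_1=\lfloor n/2\rfloor$ and $n_2=n-n_1$. Let $\check\alpha_j^{(i)}$ be \eqref{eq:est} computed on part $i$, with the initial values \eqref{eq:pilot} computed on the other part. The estimator $\hat{\bth}$ has components
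\begin{equation}\label{eq:final}
\hat m_r=\sum_{j=1}^r\frac{n_1\check\alpha_j^{(1)}+n_2\check\alpha_j^{(2)}}n\quad(r=1,\dots,k),\qquad \hat\Omega_k=R .
\end{equation}
It requires $O(nk\log^4n)$ elementary operations and $2k$ trigamma evaluations. No equation is solved.

\begin{theorem}\label{thm:main}
There are absolute constants $C$ and $n_0$ with the following property. Let $n\ge n_0$, $k\ge1$ and $\bth\in\Theta$. For any nonzero $\bm c\in\mathbb R^{k+1}$, put $v=\bm c^\top\Iinv\bm c$. Then
\begin{enumerate}[label=\textup{(\roman*)}]
\item $\E\hat{\bth}=\bth$;
\item $\E\bigl[\bm c^\top\{\hat{\bth}-\bth-n^{-1}\Iinv\nabla\ell_n(\bth)\}\bigr]^2\le Cv/n^2$;
\item $\Iinv\preceq n\Cov(\hat{\bth})\preceq(1+C/n)\,\Iinv$;
\item the Wasserstein-$1$ distance between the law of $\sqrt{n/v}\;\bm c^\top(\hat{\bth}-\bth)$ and $N(0,1)$ is at most $C/\sqrt n$.
\end{enumerate}
The same holds with any positive initial estimator satisfying the conclusion of Theorem~\ref{thm:pilot}; the constants then depend only on its $C_p$ and $n_p$.
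\end{theorem}

For fixed $k$ and $\bth$, part (iv) gives $\sqrt n(\hat{\bth}-\bth)\xrightarrow{d}N_{k+1}(\bm0,\Iinv)$, the limit obtained by \citet{KK}. Here $k$, $\bth$ and $\bm c$ may vary arbitrarily with $n$. Conditioning $\hat{\bth}$ on the complete sufficient statistic $(\bar u_1,\dots,\bar u_k,R)$ shows also that the UMVUE exists and satisfies (iii).

To state the four conditions, take $\lambda=1$, regard the initial values as fixed, and let $n$ be the size of the working sample, in \eqref{eq:rho} as well. Fix a probability vector $(w_j)$ with $w_j\ge q_j/(2q_+)$. We write
\[
A\lj B\quad\text{if }A\le C\rho_j^CB,\qquad\qquad A\ls B\quad\text{if }A\le C\Bigl(\sum_jw_j\rho_j^C\Bigr)B,
\]
where $C$ depends on neither the initial values nor $(w_j)$. Such bounds may be multiplied and raised to positive powers, because $\rho_j\ge1$ and $(\sum w_j\rho_j^a)(\sum w_j\rho_j^b)\le\sum w_j\rho_j^{a+b}$. Put $\varepsilon_j=M_j+D_j-\alpha_j$.

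\begin{enumerate}
\item For each $p\ge1$, $\|1/K\|_p\ls1/(nq_+)$.
\item $\E\check\lambda=1$, $\E\varepsilon_j=0$ and $\E\check\alpha_j=\alpha_j$.
\item $\|\check\lambda-1\|_4\ls(nq_+)^{-1/2}$ and $\|\check\lambda-1-\bar L_0\|_2\ls1/(n\sqrt{q_+})$.
\item $\|\varepsilon_j-\sigma_j^2\{\bar u_j-\psi(\alpha_j)\}\|_2\lj\sigma_j/n$. In addition, both $W_j=\sqrt n(M_j-\sigma_j^2)$ and $W_j=B_j$ satisfy $\|W_j\|_4\lj\sigma_j$ and $\|W_j\|_1\lj\sigma_j\sqrt{q_j}$.
\end{enumerate}

Appendix~\ref{app:main} derives Theorem~\ref{thm:main} from these conditions.

\subsection{Verification of Condition 1}

A branch with $n\alpha_j$ small typically contributes almost nothing to $K$, so the branches must be pooled before $K$ is inverted. Appendix~\ref{app:c1} bounds the Laplace transform of $K$ by that of a gamma variable with shape $nq_+/12$. Since $q_+\ge1/3$, this gives the required negative moments.

\subsection{Verification of Condition 2}

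Write $\partial_{jt}=\partial/\partial u_{jt}$. Direct differentiation gives
\begin{gather*}
N=\sum_{j,t}\partial_{jt}g^\circ_{jt},\qquad Q=\sum_{j,t}g^\circ_{jt}\,\partial_{jt}K,\\
B_j=\sum_tg^\circ_{jt}\,\partial_{jt}M_j,\qquad D_j=-\sum_t\partial_{jt}\frac{f_{jt}}{F_j}.
\end{gather*}
By Lemma~\ref{lem:test}, $f_j$ and $g_j$ are Lipschitz and $1/f_j$ grows at most linearly in $x$. The fields below therefore satisfy the growth requirement in \eqref{eq:ibp}.

The field equal to $f_{jt}/F_j$ on branch $j$ and zero elsewhere gives $\E(M_j+D_j)=\alpha_j$. Next take $v_{it}=Gg^\circ_{it}/(K+\delta)$, where $\delta>0$ and $G$ is either $1$ or $M_j$. Since $\sum_tv_{it}=0$ for every $i$, all shapes disappear from \eqref{eq:ibp}, leaving
\[
\E\Bigl[G\Bigl\{\frac N{K+\delta}-\frac Q{(K+\delta)^2}\Bigr\}+\frac{\sum_{i,t}g^\circ_{it}\partial_{it}G}{K+\delta}\Bigr]=\E\frac{GK}{K+\delta}.
\]
Condition 1 permits $\delta\downarrow0$ by dominated convergence. We obtain $\E\check\lambda=1$ and $\E(M_j\check\lambda+B_j/K)=\E M_j$. Adding $\E D_j$ proves Condition 2.

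\subsection{Verification of Conditions 3 and 4}

The function \eqref{eq:phin} approximates a solution of the Stein equation for the shape score, uniformly in $a$ and $u$. As a result, the linear terms of \eqref{eq:est} are the influence functions \eqref{eq:infl}. Appendices~\ref{app:c3} and~\ref{app:c4} bound the remainders. The factors $q_j$ in these bounds allow them to be summed over any number of branches.

\section{Comparison with other estimators}\label{sec:comp}

\subsection{Unbiased estimators}

The factor $1+C/n$ has the best possible order in every dimension. The proof, in Appendix~\ref{app:lower}, uses the second-order argument of \citet{Bhatt}.

\begin{theorem}\label{thm:lower}
Let $n,k\ge1$, and let $T$ be unbiased for $m_1$ on $\Theta$. At every $\bth\in\Theta$ with $m_1=1$,
\[
n\Var T\ge\Bigl(1+\frac1{2n+2}\Bigr)[\Iinv]_{11}.
\]
\end{theorem}

\subsection{Likelihood-based estimators}

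The method-of-moments estimator $\bth^\dagger$ of \citet{KK} is given by
\[
\alpha_j^\dagger=\lambda^\dagger\bar x_j,\qquad\Omega_k^\dagger=R,\qquad\lambda^\dagger=\frac R{n^{-1}\sum_t(Y_{k,t}^2-R)^2}.
\]
Its one-step refinement is $\bth^\dagger+n^{-1}\bm I_1^{-1}(\bth^\dagger)\nabla\ell_n(\bth^\dagger)$. The next result is proved in Appendix~\ref{app:fail}.

\begin{theorem}\label{thm:fail}
Let $m_j=j$ and $\Omega_k=k$, and suppose that $n\to\infty$ and $k/n\to\infty$. If $m_k^*$ is the MLE of $m_k$, or its one-step estimator started from $\bth^\dagger$, then
\[
\frac{\sqrt n\,|m_k^*-m_k|}{[\Iinv]_{kk}^{1/2}}\longrightarrow\infty\quad\text{in probability.}
\]
\end{theorem}

This is the case of identical Rayleigh branches. Along the same sequence, the standardized error of $\hat m_k$ converges to $N(0,1)$ by Theorem~\ref{thm:main}.

\section{Conclusion}\label{sec:concl}

The MNK model admits a closed-form estimator that is exactly unbiased and attains the Cram\'er--Rao matrix up to a factor $1+C/n$, uniformly in the dimension and the parameter. The order of this factor is optimal. The MLE and the moment-based one-step estimator fail to be efficient when the number of branches is much larger than the sample size.

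We have not computed $C$ or $n_0$, and the proof would give conservative values, so we make no claim about performance in small samples. The estimator depends on how the sample is split and may take values outside $\Theta$. Truncating it to $\Theta$ would sacrifice exact unbiasedness.

\appendix
\section{Auxiliary lemmas}

We use three standard facts. For independent centered $W_i$ and $p\ge2$, the inequality of \citet{Ros} and its immediate consequence are
\begin{equation}\label{eq:ros}
\E\Bigl|\sum W_i\Bigr|^p\lesssim\Bigl(\sum\E W_i^2\Bigr)^{p/2}+\sum\E|W_i|^p,\qquad\Bigl\|\sum W_i\Bigr\|_p^2\lesssim\sum\|W_i\|_p^2.
\end{equation}
For the mean of $n\ge4p$ positive i.i.d.\ variables, the arithmetic--geometric mean inequality gives $\E\bar W^{-p}\le(\E W^{-p/n})^n$. Hence
\begin{equation}\label{eq:amgm}
\|1/\bar W\|_p\le(\E W^{-1/4})^4.
\end{equation}
Finally, a $U$-statistic of order two is an average, over permutations of the sample, of means of $\lfloor n/2\rfloor$ independent copies of its kernel \citep{Hoeff}. By Jensen's inequality, the expectation of a convex function of the $U$-statistic is at most that of one such mean. We call this Hoeffding's comparison.

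In the next three lemmas, $x,x_1,x_2$ are independent $\Gam(\alpha,1)$ variables, $\alpha>0$ is arbitrary, and $q,\sigma,\iota$ are evaluated at $\alpha$. Put $S=x_1+x_2$ and $V=V(x_1,x_2)$. A sum of independent gamma variables with a common rate is independent of their ratios, so $S$ and $V$ are independent.

\begin{lemma}[Uniform gamma moments]\label{lem:mom}
For every integer $p\ge1$,
\begin{enumerate}[label=\textup{(\roman*)}]
\item $\E x^p\lesssim q(1+\alpha)^p$, $\|x-\alpha\|_p\lesssim\sqrt{1+\alpha}$ and $\|u-\psi(\alpha)\|_p\lesssim1/\sigma$;
\item $\E(\alpha V)=1$, $\|\alpha V\|_p\lesssim1$ and $\E(\alpha V)^{-1/4}\lesssim1$;
\item $W=q\log\{1+(1+\alpha)/x\}$ satisfies $\E W^{-1/4}\lesssim1$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The first bound follows from $\E x^p=\alpha(\alpha+1)\cdots(\alpha+p-1)$. For $r\ge2$, the $r$th cumulant of $x$ is $(r-1)!\,\alpha$. That of $u$ has modulus $(r-1)!\sum_{i\ge0}(\alpha+i)^{-r}\le(r-1)!\,\sigma^{-r}$. Expressing even central moments in cumulants gives the other two bounds.

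(ii) We have $\E(SV)=2\Cov(x,u)=2$ and $\E S=2\alpha$, so $\E V=1/\alpha$. With $\Lambda=|u_1-u_2|$, we have $V=\Lambda\tanh(\Lambda/2)\asymp\min(\Lambda,\Lambda^2)$. Since $\sigma\asymp\min(\alpha,\sqrt\alpha)$,
\[
\min(\sigma\Lambda,\sigma^2\Lambda^2)\lesssim\alpha V\lesssim\sigma\Lambda+\sigma^2\Lambda^2.
\]
The positive moments follow from (i). The maximum of the density of $u$ is $\alpha^\alpha e^{-\alpha}/\Gamma(\alpha)\lesssim\sigma$, by Stirling's formula for $\alpha\ge1$ and $\Gamma(\alpha)\asymp1/\alpha$ for $\alpha\le1$. Thus $\sigma\Lambda$ has a uniformly bounded density, which gives the negative moment.

(iii) We always have $1/W\le\{1+x/(1+\alpha)\}/q$, which suffices for $\alpha\ge1$. Let $\alpha<1$. On $\{x\ge1\}$ this bound gives $W^{-1/4}\le2x/q$, whose mean is at most $4$. On $\{x<1\}$ we have $W\ge q|u|$, and $qu$ has a uniformly bounded density because $q\asymp\sigma$.
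\end{proof}

\begin{lemma}[Laplace transform bound]\label{lem:lap}
Let $h_0=\alpha VS/(1+\alpha+S)$. Then $\E e^{-zh_0}\le(1+cz)^{-q/4}$ for all $z\ge0$.
\end{lemma}

\begin{proof}
Put $U=S/(1+\alpha+S)$ and $\tau=q/4$. Integrating $\psi(y)\ge\log y-1/y$ gives $\Gamma(1+a)\ge\{(1+a)/e\}^a$. For $0<y\le1/2$, therefore,
\[
\mathbb P(U\le y)\le\mathbb P\{S\le2(1+\alpha)y\}\le\frac{\{2(1+\alpha)y\}^{2\alpha}}{\Gamma(1+2\alpha)}\le(2ey)^{2\alpha}.
\]
Since $\tau\le2\alpha$, it follows that $\mathbb P(U\le y)\le(2ey)^\tau$ for all $y>0$. Independence, Jensen's inequality and Lemma~\ref{lem:mom}(ii) give
\[
\mathbb P(h_0\le y)\le(2ey)^\tau\{\E(\alpha V)^{-1/4}\}^{4\tau}\le(Cy)^\tau .
\]
Thus $Ch_0$ stochastically dominates $B\sim\mathrm{Beta}(\tau,1)$. If $G\sim\Gam(1+\tau,1)$ is independent of $B$, then $BG\sim\Gam(\tau,1)$. Jensen's inequality gives $\E e^{-z(1+\tau)B}\le\E e^{-zBG}=(1+z)^{-\tau}$, and the claim follows.
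\end{proof}

Let $\cA w=w'+(\alpha-x)w$, so that $\E\cA w=0$ by \eqref{eq:ibp}. For independent standard exponential variables $\xi,\zeta$, define the deterministic function
\begin{equation}\label{eq:phi}
\varphi_a(u)=\E_{\xi,\zeta}\log(1+T_ae^{-u}),\qquad T_a=\frac\xi{1-e^{-\zeta/a}}.
\end{equation}

\begin{lemma}[Ideal test function]\label{lem:phi}
The function $\varphi=\varphi_\alpha$ satisfies $-1\le\varphi'<0$ and $0<x\varphi\lesssim\sqrt{(1+\alpha)x}$. Moreover,
\[
\cA\varphi=-\alpha\{u-\psi(\alpha)\},\qquad\E\varphi=\alpha/\sigma^2,\qquad\E(x\varphi)=\alpha.
\]
Consequently $\gamma=-\sigma^2\varphi/\alpha$ satisfies $0<\gamma'\le2q$, $\E\gamma=-1$, $\E\gamma'=\iota$ and $\cA(\gamma+1)=\eta$, with $\eta$ as in \eqref{eq:infl}.
\end{lemma}

\begin{proof}
The derivative bound is immediate. The bound on $x\varphi$ follows from $\log(1+y)\le\sqrt y$ and $T_\alpha\le\xi(1+\alpha/\zeta)$.

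For the Stein equation, fix $x$. Let $B=1-e^{-\zeta/\alpha}\sim\mathrm{Beta}(1,\alpha)$ and
\[
\mathcal E(z)=\E\log(1+\xi/z)=\E(z+\xi)^{-1}.
\]
Then $\varphi=\E\mathcal E(xB)$. The function $G(z)=\mathcal E(z)+\log z=\E\log(z+\xi)$ has $G'=\mathcal E$ and $G(0)=\psi(1)$. Using $\mathcal E'=\mathcal E-1/z$ and integrating by parts, we find
\begin{align*}
\varphi'-x\varphi&=-1-\int_0^1\alpha(1-b)^\alpha\,xG'(xb)\,db\\
&=-1+\alpha\psi(1)-\alpha\E G(xB)\\
&=-1+\alpha\psi(1)-\alpha(\varphi+u+\E\log B).
\end{align*}
Since $\E\log B=\psi(1)-\psi(\alpha)-1/\alpha$, this is the stated equation. The identity $\E(w\,\cA\varphi)=-\E(w'\varphi)$, with $w=u$ and $w=e^u$, gives the two expectations. Finally, $\E\gamma'=\E\{(x-\alpha)\gamma\}=\alpha-\sigma^2$, and the other claims follow by substitution.
\end{proof}

\begin{lemma}[Estimated test functions]\label{lem:test}
Let $\lambda=1$ and omit the branch index. For all positive initial values and all $u$,
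\begin{gather}
|f-\varphi|+|f'-\varphi'|\lesssim\rho/\sqrt n,\qquad|g'-\gamma'|\lesssim q\rho/\sqrt n,\label{eq:close}\\
f\gtrsim\frac1\rho\log\Bigl(1+\frac{1+\alpha}x\Bigr),\qquad-1\le f'<0,\qquad\frac\alpha{\rho^2(1+\alpha+x)}\lesssim g'\le2q\rho.\label{eq:lower}
\end{gather}
\end{lemma}

\begin{proof}
We use Theorem~5.1 of \citet{TW}. Suppose that $G$ is analytic in $|\operatorname{Im}y|<d$, tends uniformly to zero at infinity there, and has absolute integral at most $A$ on each horizontal line. The theorem states that
\[
\Bigl|J^{-1}\sum_{r\in\mathbb Z}G(r/J)-\int_{\mathbb R}G\Bigr|\le\frac{2A}{e^{2\pi dJ}-1}.
\]
Take $d=\pi/4$. In this strip the density $\omega(y)=\exp(y-e^y)$ of $\log\xi$ has modulus at most $\exp(\operatorname{Re}y-e^{\operatorname{Re}y}/\sqrt2)$. Let $H$ be analytic in the strip with $|H'|\le\sqrt2$, and apply the theorem to $\omega$ and to $\{H-H(0)\}\omega$. The terms with $|r|>J^2$ contribute $O(Je^{-J})$. After normalization,
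\begin{equation}\label{eq:quad}
\Bigl|\sum_rp_rH(\log z_r)-\E H(\log\xi)\Bigr|\lesssim n^{-1/2}.
\end{equation}

Regard $P=T_ae^{-u}$ as a function of $\log\xi$ or of $\log\zeta$, with the other variable real. In the strip we have $\operatorname{Re}P>0$. The derivative of $\log P$ is $1$ in the first case. In the second it is $-z/(e^z-1)$ with $z=\zeta/a$, whose modulus is at most $|z|/\operatorname{Re}z\le\sqrt2$. Hence \eqref{eq:quad} applies to $\log(1+P)$ and to $P/(1+P)$. Replacing the laws of $\xi$ and $\zeta$ one at a time yields
\[
|\varphi_{a,n}-\varphi_a|+|\varphi_{a,n}'-\varphi_a'|\lesssim n^{-1/2},
\]
uniformly in $a$ and $u$. The same derivative calculation on the real line shows that $\varphi_a(u)$ and $\varphi'_a(u)$ are $1$-Lipschitz in $\log a$ and in $u$. This proves the first part of \eqref{eq:close}.

The function $\kappa(a)=1/\{a\psi'(a)\}$ lies between $q(a)$ and $2q(a)$, and
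\[
\frac{d\log\kappa}{d\log a}=-1+\frac{2a\sum_i(a+i)^{-3}}{\sum_i(a+i)^{-2}}\in[-1,1].
\]
Thus $q/\rho\le\kappa(\tilde\alpha)\le2q\rho$ and $|\kappa(\tilde\alpha)-\kappa(\alpha)|\le2q\rho/\sqrt n$. Together with the evident bound $-1\le f'<0$, this gives the second part of \eqref{eq:close} and the upper bound on $g'$.

The nodes in $[1,e]$ have total weight at least $c$, as do the nodes in $[1/e,1]$. For $z_r\ge1\ge z_s$,
\[
\frac{z_r}{\tilde\lambda(1-e^{-z_s/\tilde\alpha})}\ge\frac{\max(1,\tilde\alpha)}{\tilde\lambda}\ge\frac{1+\alpha}{2\rho}.
\]
Keep only these terms in $f$ and $-f'$, and use the concavity of $\log(1+y)$ and $y/(1+y)$. This gives the lower bound on $f$, and $-f'\gtrsim\rho^{-1}(1+\alpha)/(1+\alpha+x)$. Multiplying by $\kappa(\tilde\alpha)$ completes the proof.
\end{proof}

\section{Proofs of the theorems}

Rescaling all $x_{jt}$ leaves the shape estimators unchanged, and transforms the estimators of $\Omega_k$ and $\lambda$ in the same way as those parameters. We may therefore take $\lambda=1$.

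\subsection{Proof of Theorem~\ref{thm:pilot}}\label{app:pilot}

Suppose that $W>0$ has mean one, uniformly bounded positive moments, and $\E W^{-1/4}\lesssim1$. Since $\langle y\rangle-1\le|y-1|(1+1/y)$, inequalities \eqref{eq:ros} and \eqref{eq:amgm} give $\|\langle\bar W\rangle-1\|_p\lesssim n^{-1/2}$. By Lemma~\ref{lem:mom}(ii), this applies to $\alpha_j/\tilde\alpha_j$. It also applies to $R/m_k$, because
\[
\E(Y_k^2/m_k)^{-1/4}=m_k^{1/4}\,\Gamma(m_k-\tfrac14)/\Gamma(m_k)\lesssim1\qquad(m_k\ge\tfrac12).
\]
The function $\langle\cdot\rangle$ is convex and submultiplicative, so
\[
\langle\tilde\lambda\rangle\le\langle R/m_k\rangle\sum_j\frac{\alpha_j}{m_k}\langle\tilde\alpha_j/\alpha_j\rangle.
\]
The inequalities of Minkowski and H\"older now give $\|\langle\tilde\lambda\rangle-1\|_p\lesssim n^{-1/2}$, and then $\|\rho_j\|_p\lesssim1$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

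First consider one working sample with fixed initial values. For $\bm b\ne\bm0$, choose
\[
w_j=\frac12\Bigl(\frac{q_j}{q_+}+\frac{b_j^2\sigma_j^2}{|\bm b|_\sigma^2}\Bigr).
\]
By \eqref{eq:infl} and \eqref{eq:est},
\begin{align}
\sum_jb_j(\check\alpha_j-\alpha_j-\bar L_j)
&=\sum_jb_j\bigl[\varepsilon_j-\sigma_j^2\{\bar u_j-\psi(\alpha_j)\}\bigr]+(\check\lambda-1-\bar L_0)\sum_jb_j\sigma_j^2\nonumber\\
&\quad+(\check\lambda-1)\sum_jb_j(M_j-\sigma_j^2)+\frac1K\sum_jb_jB_j.\label{eq:four}
\end{align}
The summands of the first term are independent, and they are exactly centered by Condition 2. By Condition 4, this term has $L^2$ norm $\ls|\bm b|_\sigma/n$. By Condition 3, the second has norm $\ls|\sum_jb_j\sigma_j^2|/(n\sqrt{\iota_+})$.

For either choice of $W_j$ in Condition 4, the $W_j$ are independent. Inequality \eqref{eq:ros} and the Cauchy--Schwarz inequality give
\[
\Bigl\|\sum_jb_jW_j\Bigr\|_4\lesssim\Bigl(\sum_jb_j^2\|W_j\|_4^2\Bigr)^{1/2}+\sum_j|b_j|\,\|W_j\|_1\ls|\bm b|_\sigma\sqrt{q_+}.
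\]
By Conditions 3 and 1 and H\"older's inequality, the last two terms of \eqref{eq:four} therefore have $L^2$ norm $\ls|\bm b|_\sigma/n$. Comparing with \eqref{eq:crb},
\[
\E\Bigl[\sum_jb_j(\check\alpha_j-\alpha_j-\bar L_j)\Bigr]^2\ls\frac1{n^2}\Var\Bigl(\sum_jb_jL_j\Bigr).
\]

Now average over the initial values. The weights $w_j$ are deterministic, and the sizes of the two parts differ by at most one. Hence $\E\sum_jw_j\rho_j^C\lesssim1$ by Theorem~\ref{thm:pilot}, which is the only property of the initial estimator that we use. The last display thus holds unconditionally with an absolute constant. In \eqref{eq:final}, the linear terms of the two parts combine to the full-sample mean of \eqref{eq:eif}, and $\hat\Omega_k$ has no remainder. This proves (ii). In particular $\hat{\bth}$ is square integrable, and (i) follows from Condition 2.

In an exponential family, the expectation of a statistic that is square integrable at $\bth$ is smooth near $\bth$ and may be differentiated under the integral. Differentiating (i) gives $\Cov(\hat{\bth},\nabla\ell_n)=\mathrm{Id}$. This also holds at $m_1=1/2$, since the gamma family extends beyond that value and a one-sided derivative suffices. The remainder in (ii) is therefore uncorrelated with the score. Thus $\Cov(\hat{\bth})$ equals $\Iinv/n$ plus the covariance of the remainder, and (iii) follows from (ii).

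For (iv), the variable $Z=v^{-1/2}\bm c^\top\Iinv\nabla\ell_1$ is a linear combination, with a unit coefficient vector, of the orthonormal variables
\[
\sigma_j\{u_j-\psi(\alpha_j)\}\quad(j\le k),\qquad\iota_+^{-1/2}\sum_j\eta_j .
\]
The first $k$ are independent and have bounded fourth moments. The last has a bounded fourth moment by \eqref{eq:ros} and \eqref{eq:eta} below. Hence $\E Z^4\lesssim1$. For i.i.d.\ variables of mean zero and variance one, the Wasserstein-$1$ distance from $\sqrt n\bar Z$ to $N(0,1)$ is at most $\E|Z|^3/\sqrt n$ \citep{Gold}. By (ii), the remainder adds at most $C/\sqrt n$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

We may assume $\Var T<\infty$. All polygamma functions in this proof are evaluated at $1$. Let
\[
v=\Var L_1=\sigma_1^2+\sigma_1^4/\iota_+,\qquad G=n^2(\bar u_1-\psi)^2-n\psi',\qquad T_0=T-1-\bar L_1.
\]
As above, $\Var T=v/n+\E T_0^2$. Differentiating $\E T=\alpha_1$ twice in $\alpha_1$, with $\lambda$ and the other $\alpha_j$ fixed, gives $\E(TG)=0$.

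The recurrences for $\psi$ and $\psi'$ give $\E\{(x_1-1)(u_1-\psi)^2\}=0$, and $\E(u_1-\psi)^3=\psi''$. Hence $\E(\bar L_1G)=\E\{L_1(u_1-\psi)^2\}=v\psi''$, so $\E(T_0G)=-v\psi''$. Also $\E G^2=2n^2(\psi')^2+n\psi'''$. By the Cauchy--Schwarz inequality and $v\ge1/\psi'$,
\[
\frac{n\E T_0^2}v\ge\frac{(\psi'')^2}{2n(\psi')^3+\psi'\psi'''}\ge\frac1{2n+2}.
\]
The last step uses $\psi'=\pi^2/6$, $|\psi''|>2.4$ and $\psi'''=\pi^4/15$. \qed

\subsection{Proof of Theorem~\ref{thm:fail}}\label{app:fail}

Here $\alpha_j=\lambda=1$, and $[\Iinv]_{kk}=k\sigma^2(1)/\iota(1)$ by \eqref{eq:crb}. Since $k/n\to\infty$, it suffices to show that $n|m_k^*/k-1|$ is bounded away from zero in probability. Note that $(nk)^{-1/2}=o(1/n)$, so $R/k=1+o_p(1/n)$.

\emph{The MLE.} Define
\[
G(y)=\frac1k\sum_j\Bigl\{\frac{\psi^{-1}(\bar u_j+\log y)}y-\bar x_j\Bigr\}.
\]
The first-order conditions are $m_k^*=\lambda^*R$ and $\psi(\alpha_j^*)\ge\bar u_j+\log\lambda^*$, with equality unless $j=1$ and the constraint $m_1\ge1/2$ is active. Hence $G(\lambda^*)\le0$. Since $0<\iota<1$, we have $-y^{-2}<G'(y)<0$. Therefore $G(1)>0$ implies $\lambda^*-1\ge G(1)$.

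The function $\psi^{-1}$ has a positive second derivative, and the derivative of its logarithm is at most one by \eqref{eq:scales}. Thus
\[
\psi^{-1}(\psi(1)+z)-1-\sigma^2(1)z\ge c\min(z^2,1),\qquad|\psi^{-1}(\psi(1)+z)-1|\le|z|e^{|z|}.
\]
Take $z=\bar u_j-\psi(1)$. The first inequality and the central limit theorem give $\E G(1)\ge c/n$. Since $\|z\|_4\lesssim n^{-1/2}$ and $\E e^{\pm4\bar u_j}=\Gamma(1\pm4/n)^n$ is bounded, the second gives $\Var G(1)\lesssim1/(nk)$. Consequently $m_k^*/k=\lambda^*R/k\ge1+c/(2n)$ with probability tending to one.

\emph{The one-step estimator.} Treat $x$ and $u$ as separate arguments, and put
\[
h_1(y;x,u)=\sigma^2(yx)\{u+\log y-\psi(yx)\},\qquad h_2(y;x)=\iota(yx).
\]
Evaluating \eqref{eq:eif} at $\bth^\dagger$, after rescaling the data by $\lambda^\dagger$, gives $m_k^*/k=\Psi(\lambda^\dagger)$, where
\[
\Psi(y)=y\,\frac Rk\Bigl\{1+\frac{\sum_jh_1(y;\bar x_j,\bar u_j)}{\sum_jh_2(y;\bar x_j)}\Bigr\}.
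\]
Let $d(y)=\log y-\psi(y)$. Replacing every $(\bar x_j,\bar u_j)$ by its mean $(1,\psi(1))$ turns $\Psi$ into $\Phi(y)=y-\{d(y)-d(1)\}/d'(y)$. We have $\Phi(1)=1$, $\Phi'(1)=0$ and $\Phi''(1)=d''(1)/d'(1)$. The last value is nonzero, because $d''(1)=-1-\psi''(1)>0$.

For $y\in[1/2,2]$, each partial derivative of $h_1$ or $h_2$ of fixed order is bounded by $C(1+|u|)(x+1/x)^C$. Moments of fixed order of $\bar x_j$, $1/\bar x_j$ and $\bar u_j$ are bounded for large $n$. Expand to second order in $(\bar x_j,\bar u_j)$. At $y=1$, each summand and its first two $y$-derivatives then has variance $O(1/n)$, and has mean within $O(1/n)$ of its value at $(1,\psi(1))$. Averaging over the independent branches gives
\[
\Psi(1)=1+b_n/n+o_p(1/n),\qquad\Psi'(1)=O_p(1/n),\qquad\Psi''(1)=\Phi''(1)+o_p(1),
\]
where $b_n$ is deterministic and bounded. The same derivative bounds, together with $h_2(y;x)\ge q(x/2)/2$, give $\sup_{[1/2,2]}|\Psi'''|=O_p(1)$.

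The variables $(Y_{k,t}^2-k)/\sqrt k$ have bounded moments of every order, and their fourth moment tends to $3$. Lyapunov's theorem, applied to the sample variance, gives $\sqrt n(\lambda^\dagger-1)\xrightarrow{d}N(0,2)$. Expanding $\Psi$ at $1$, we conclude that
\[
n(m_k^*/k-1)-b_n\xrightarrow{d}\Phi''(1)\chi_1^2.
\]
The limit has no atoms and $b_n$ is bounded. Every subsequential limit of $n(m_k^*/k-1)$ therefore has no atom at zero, as required. \qed

\section{Proofs of Conditions 1, 3 and 4}

In this appendix $\lambda=1$ and the initial values are fixed. The branch index is omitted in calculations involving only one branch. For a test function $w$, put
\[
h_w(u_s,u_t)=\{w(u_s)-w(u_t)\}(x_s-x_t).
\]
Then $K_j$ is $(n-1)/2$ times the $U$-statistic with kernel $h_g$.

\subsection{Proof of Condition 1}\label{app:c1}

Between $u_1$ and $u_2$ we have $e^u\le S$, so \eqref{eq:lower} gives $h_g(u_1,u_2)\ge c\rho^{-2}h_0$. Hoeffding's comparison, Lemma~\ref{lem:lap} and $\lfloor n/2\rfloor\ge n/3$ yield
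\[
\E e^{-zK_j}\le(\E e^{-zh_g/2})^{\lfloor n/2\rfloor}\le(1+cz/\rho_j^2)^{-nq_j/12}.
\]
Put $A=\sum_jq_j\rho_j^2/q_+\ls1$ and $\nu=nq_+/12$. Independence of the branches and convexity of $y\mapsto\log(1+cz/y)$ give $\E e^{-zK}\le(1+cz/A)^{-\nu}$. If $n\ge72p$, then $\nu\ge2p$ and
\[
\E K^{-p}=\frac1{\Gamma(p)}\int_0^\infty z^{p-1}\E e^{-zK}\,dz\le\Bigl(\frac Ac\Bigr)^p\frac{\Gamma(\nu-p)}{\Gamma(\nu)}\ls(nq_+)^{-p}.
\]
This is Condition 1. \qed

\subsection{Proof of Condition 3}\label{app:c3}

Suppose that $|w'|\le Aq$. Then $|h_w|\le A\,\alpha V\,S/(1+\alpha)$, so Lemma~\ref{lem:mom} and independence give
\begin{equation}\label{eq:h}
\E|h_w|^p\lesssim A^pq.
\end{equation}
Since $\eta(u_1)=\E\{\gamma'(u_1)+\gamma'(u_2)-h_\gamma(u_1,u_2)\mid u_1\}$, we obtain in particular
\begin{equation}\label{eq:eta}
\E\eta^4\lesssim q.
\end{equation}
Let $K[w]$ and $N[w]$ be the statistics $K_j$ and $N_j$ with $w$ in place of $g$, and let $H[w]=N[w]-K[w]$. Both $K[w]$ and $N[w]$ have mean $(n-1)\E w'$, because $\E\cA w=0$. For even $p$, Hoeffding's comparison, \eqref{eq:ros} and \eqref{eq:h} give
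\begin{equation}\label{eq:KH}
\E|K[w]-\E K[w]|^p+\E|H[w]|^p\lesssim A^pq\,n^{p/2}.
\end{equation}
Take $w=g$ and sum over the branches using \eqref{eq:ros} and $q_+\ge1/3$. Since $|\E g'-\iota|\lj q/\sqrt n$ by \eqref{eq:close}, we find
\begin{equation}\label{eq:NK}
\|N-K\|_p\ls\sqrt{nq_+},\qquad\|K-n\iota_+\|_p\ls q_+\sqrt n.
\end{equation}

To identify the linear term, write $H[g]=H[\gamma]+H[g-\gamma]$. By \eqref{eq:close} and \eqref{eq:KH}, $\E H[g-\gamma]^2\lj q$. By Lemma~\ref{lem:phi},
\[
H[\gamma]=(n-1)\bar\eta+\frac1n\sum_{s\ne t}\{\gamma(u_s)+1\}(x_t-\alpha).
\]
Both factors in the double sum are centered. The last term therefore has second moment at most $2\alpha\Var\gamma\le8\alpha q^2/\sigma^2\le8q$. Also $\E\bar\eta^2\le q/n$. Thus $H[g]-n\bar\eta$ is centered with second moment $\lj q$, and summation gives
\begin{equation}\label{eq:lin}
\|N-K-n\iota_+\bar L_0\|_2\ls\sqrt{q_+}.
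\end{equation}

To bound $Q_j$, use $|g^\circ_t|\le2q\rho\,n^{-1}\sum_s|u_t-u_s|$ and $|x_t-x_r|\le(x_t+x_r)|u_t-u_r|$. These give
\[
\frac{|Q_j|}n\lj\frac1{n^3}\sum_{t,s,r}q^2|u_t-u_s|\,|u_t-u_r|\,S_{tsr},
\]
where $S_{tsr}$ is the sum of $x_i$ over the set $\{t,s,r\}$. This sum is independent of the two log-ratios. By Lemma~\ref{lem:mom}(i) and \eqref{eq:scales}, for every integer $p\ge1$,
\[
\E|Q_j/n|^p\lj q^{2p}\sigma^{-2p}\,q(1+\alpha)^p\le q.
\]
The case $p=1$ bounds $\E Q$, and \eqref{eq:ros} bounds $Q-\E Q$. Hence $\|Q\|_p\ls nq_+$, and Condition 1 gives $\|Q/K^2\|_4\ls1/(nq_+)$.

The first assertion of Condition 3 now follows from $\check\lambda-1=(N-K)/K-Q/K^2$. For the second, write
\[
\check\lambda-1-\bar L_0=\frac{N-K-n\iota_+\bar L_0}{n\iota_+}+\frac{(N-K)(n\iota_+-K)}{n\iota_+K}-\frac Q{K^2}.
\]
By \eqref{eq:NK}, \eqref{eq:lin}, Condition 1 and H\"older's inequality, each term has $L^2$ norm $\ls1/(n\sqrt{q_+})$. \qed

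\subsection{Proof of Condition 4}\label{app:c4}

We use H\"older's inequality, \eqref{eq:scales}, \eqref{eq:ros} and Lemma~\ref{lem:mom}(i) without further mention. By \eqref{eq:lower}, \eqref{eq:amgm} and Lemma~\ref{lem:mom}(iii),
\begin{equation}\label{eq:f1}
\|1/\bar f\|_p\lj q.
\end{equation}
Since $\varphi$ is $1$-Lipschitz, $\|\varphi-\alpha/\sigma^2\|_p\lesssim1/\sigma\le1/q$, and so $\|\varphi\|_p\lesssim1/q$. Together with \eqref{eq:close}, this gives $\|\bar f-\alpha/\sigma^2\|_p\lj1/(q\sqrt n)$. Hence
\begin{equation}\label{eq:f2}
\|1/\bar f-\sigma^2/\alpha\|_p\lj q/\sqrt n.
\end{equation}

\emph{The term $\varepsilon$.} By definition, $\varepsilon=-\overline{\cA f}/\bar f+\sum_tf_tf_t'/F^2$. Lemma~\ref{lem:phi} turns this into
\[
\varepsilon-\sigma^2\{\bar u-\psi(\alpha)\}=\alpha\{\bar u-\psi(\alpha)\}\Bigl(\frac1{\bar f}-\frac{\sigma^2}\alpha\Bigr)-\frac{\overline{\cA(f-\varphi)}}{\bar f}+\frac{\sum_tf_tf'_t}{F^2}.
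\]
The variable $\cA(f-\varphi)$ is centered, and its $L^p$ norm is $\lj\sqrt{(1+\alpha)/n}$ by \eqref{eq:close}. The last term has modulus at most $1/(n\bar f)$. By \eqref{eq:f1} and \eqref{eq:f2}, the $L^2$ norm of the right side is
\[
\lj\frac{\alpha q}{\sigma n}+\frac{q\sqrt{1+\alpha}}n+\frac qn\lesssim\frac\sigma n.
\]

\emph{The term $M$.} We have $M-\sigma^2=\bar P/\bar f$, where $P=(x-\sigma^2)f$. By Lemma~\ref{lem:phi}, the variable
\[
(x-\sigma^2)\varphi=\varphi'+\alpha\{u-\psi(\alpha)\}+\iota\varphi
\]
is centered and has $L^p$ norm $\lesssim\sqrt{1+\alpha}$. Its $L^2$ norm is $\lesssim\sqrt\alpha$. For $\alpha\ge1$ this is the preceding bound, and for $\alpha<1$ it follows from $\|x\varphi\|_2\lesssim\sqrt\alpha$ and $\sigma^2\|\varphi\|_2\lesssim\alpha$. The variable $x-\sigma^2=x-\alpha+\iota$ satisfies the same two norm bounds. Splitting $f=\varphi+(f-\varphi)$ and using \eqref{eq:close}, we obtain
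\[
\|\bar P\|_8\lj\sqrt{(1+\alpha)/n},\qquad\|\bar P\|_2\lj\sqrt{\alpha/n}.
\]
By \eqref{eq:f1},
\[
\sqrt n\,\|M-\sigma^2\|_4\lj q\sqrt{1+\alpha}\le\sigma,\qquad\sqrt n\,\|M-\sigma^2\|_1\lj q\sqrt\alpha\le\sigma\sqrt q.
\]

\emph{The term $B$.} Since $f$ is decreasing, Chebyshev's sum inequality gives $0<M\le\bar x$. Therefore
\[
|B|\le\frac1{n\bar f}\sum_t|g_t^\circ|\,G_t,\qquad G_t=(f_t+1)x_t+\bar x.
\]
We have $\|g_t^\circ\|_p\lj q/\sigma$ by \eqref{eq:lower}. The bounds $f\le\varphi+C\rho$ and $x\varphi\lesssim\sqrt{(1+\alpha)x}$ give $\|G_t\|_p\lj q^{1/p}(1+\alpha)$ for even $p$. Apply H\"older's inequality to $1/\bar f$, $g_t^\circ$ and $G_t$, first with exponents $(12,12,12)$ and then with $(4,4,2)$. This yields
\[
\|B\|_4\lj\frac{q^2(1+\alpha)}\sigma\le\sigma,\qquad\|B\|_1\lj\frac{q^2(1+\alpha)}\sigma\sqrt q\le\sigma\sqrt q,
\]
which completes the proof of Condition 4. \qed

\end{document}
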